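# Dimension Collapse for Strongly Convex Riemannian Optimization with a Fixed Relative Gradient Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent tolerates a fixed relative gradient error $\nu<1$, at a cost polynomial in the condition number $\kappa$. With exact gradients, cutting-plane methods avoid this cost in small dimension. We prove that, for fixed $\nu>0$, the parallel complexity exponent of unbounded dimension is already forced in polylogarithmic dimension. The setting is smooth strongly convex minimization from gradient queries alone. Let $\alpha(\nu)$ be the exponent of $\kappa$ in the number of rounds of the best deterministic parallel method that works in all dimensions. For every $\gamma$ below the left limit $\alpha(\nu-)$, a randomized method making $Q$ queries per round needs more than $\kappa^\gamma$ rounds to reduce the gradient norm by a suitable constant factor, in dimension $O(\log\kappa\,\log(Q\kappa))$. This holds in Euclidean space and on small balls of every Riemannian manifold. For all but countably many $\nu$, no larger exponent is valid for all $Q$. We do not compute $\alpha$, but we show that $\alpha(\nu-)\ge\pi/(\pi+2\arccos\nu)$. Thus, in $O(\log^2\kappa)$ variables, the query exponent exceeds $1/2$ for every $\nu>0$, and it approaches that of inexact gradient descent as $\nu\to1$.

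## 1. Introduction

We study the number of gradient evaluations needed to solve

$$\min_{x\in\mathcal M} f(x),\tag{1.1}$$

where $\mathcal M$ is a $d$-dimensional Riemannian manifold and $f$ is smooth and strongly convex along geodesics, with condition number $\kappa$. At a point $x$ one receives only a tangent vector $g(x)$ satisfying the *normalized condition*

$$\|g(x)-\operatorname{grad}f(x)\|\le\nu\|\operatorname{grad}f(x)\|,\qquad 0<\nu<1.\tag{1.2}$$

In Euclidean space this condition is classical [13]. Zhou, Deng, Wang and Peng [17] studied it on manifolds and proved convergence of the iteration $x_{k+1}=\mathcal R_{x_k}(-t_kg(x_k))$, which they call IRGDr. Their analysis shows that one method is robust. We ask what (1.2) costs when every method is allowed. Two examples show the range of possible answers.

**Example 1.1 (inexact gradient descent).** Let $f$ be $1$-strongly convex on $\mathbb R^d$ with $\kappa$-Lipschitz gradient. For $t_k=(1-\nu)/(\kappa(1+\nu)^2)$, the descent estimate of [17] reads

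$$f(x_{k+1})\le f(x_k)-\frac{(1-\nu)^2}{2\kappa(1+\nu)^2}\|\nabla f(x_k)\|^2.$$

Hence $O_\nu(\kappa\log(\kappa/\varepsilon))$ queries reduce the gradient norm by a factor $\varepsilon$, in every dimension.

**Example 1.2 (cutting planes).** With exact gradients, $O(d\log(\kappa/\varepsilon))$ queries suffice [12]. An ellipsoid step survives a small angular error if the angle is measured in coordinates that make the current ellipsoid a ball [9]. Condition (1.2) controls the angle only in the original metric.

Earlier work on (1.2) mostly concerns acceleration. The rate $\sqrt\kappa$ is preserved when $\nu$ is polynomially small in $\kappa$ [7, 10, 15]. Closest to our subject, Vasin and Gasnikov [14] used potential theory and quadratic objectives to show that a fixed $\nu>0$ rules out the classical accelerated rate. The usual lower-bound constructions spend at least one dimension per query, so they say little when $d$ is small. Negative curvature gives other obstructions [4, 8], which require large domains and are absent in flat space.

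The contributions of this paper are the following.

- We prove a transfer principle (Theorem 3.8). Let $\alpha(\nu)$ be the exponent of the dimension-free round complexity, defined in Sect. 2. Every exponent below $\alpha(\nu-)$ is a lower bound for randomized methods with $Q$ gradient queries per round, in dimension $O(\log\kappa\,\log(Q\kappa))$. This holds in Euclidean space and locally on every manifold. The proof needs neither the value of $\alpha$ nor any information about the hardest functions.
- For all but countably many $\nu$, the dimension-free round complexity is $\kappa^{\alpha(\nu)+o(1)}$, and our exponent is the best one valid for all $Q$ (Corollary 3.9). For a prescribed $Q$, such as $Q=1$, we prove only the lower bound.
- For every $\gamma<\pi/(\pi+2\arccos\nu)$, more than $\kappa^\gamma$ gradient queries are needed in dimension $O(\log^2\kappa)$ (Sect. 4). These problems are therefore polynomially harder than problems of any dimension with exact gradients.

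Hiding a chain behind random directions is a known technique [3, 11, 16], and nearly orthogonal systems are standard in sparse recovery [5]. The new step is to nest copies of an arbitrary hard instance so that round counts and condition numbers both multiply, while exponentially many copies share a few coordinates.

Sect. 2 fixes the model, Sect. 3 proves the transfer principle, Sect. 4 gives applications, and Sect. 5 lists the remaining questions.

## 2. Preliminaries

Let $B\subset\mathcal M$ be open and geodesically convex. We write $\mathcal F_\kappa(B)$ for the set of $\mathcal C^1$ functions $f$ that have a minimizer in $B$ and such that, along every geodesic in $B$ with arclength parameter $s$, the function $f-s^2/2$ is convex and $f-\kappa s^2/2$ is concave. On $\mathbb R^p$ these are the $1$-strongly convex functions with $\kappa$-Lipschitz gradient. If $F\in\mathcal F_K(\mathbb R^p)$ has minimizer $t^*$ and minimum $0$, then

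$$\tfrac12\|y-t^*\|^2\le F(y)\le\tfrac K2\|y-t^*\|^2,\qquad 2F(y)\le\|\nabla F(y)\|^2\le2KF(y).\tag{2.1}$$

A *$\nu$-oracle* for $f$ is a vector field $g$ satisfying (1.2) on $B$. A *method of width $Q$* knows $B$, the starting point $x_0$, $\kappa$ and $\nu$. In each round it evaluates $g$ at no more than $Q$ points, and at the end it outputs a point $\hat x$. Its computations are unrestricted. It receives no function values.

**Definition 2.1 (dimension-free round complexity).** Let $R(\kappa,\nu)$ be the least number of rounds of a deterministic method that guarantees

$$\|\nabla f(\hat x)\|\le\tfrac12\|\nabla f(x_0)\|$$

for every $d$, every $f\in\mathcal F_\kappa(\mathbb R^d)$ and every $\nu$-oracle. The width may depend on $\kappa$ and $\nu$, but not on $d$. Put

$$\alpha(\nu)=\limsup_{\kappa\to\infty}\frac{\log R(\kappa,\nu)}{\log\kappa},\qquad \alpha(\nu-)=\sup_{0<\nu_0<\nu}\alpha(\nu_0).$$

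By Example 1.1, $\alpha\le1$. Since $\alpha$ is nondecreasing, $\alpha(\nu-)=\alpha(\nu)$ outside a countable set.

The following notion adapts the zero-chains of [3] to condition (1.2).

**Definition 2.2 (chain).** A *$(K,\nu_1)$-chain of length $m$* consists of a function $F\in\mathcal F_K(\mathbb R^p)$, with minimizer $t^*$ and minimum $0$, and subspaces $\{0\}=V_0\subseteq V_1\subseteq\dots\subseteq V_m$ such that:

(i) $F(0)=1/2$, and $F\ge1/4$ on $V_m$;

(ii) $\operatorname{dist}(t^*,V_1)\le2\operatorname{dist}(t^*,V_m)$;

(iii) for $0\le j<m$ and every $y\in V_m$ with $F(y)\le2F(0)$,

$$\operatorname{dist}(\nabla F(y),V_{j+1})\le\nu_1\|\nabla F(y)\|+2K\operatorname{dist}(y,V_j).\tag{2.2}$$

We also use the spherical cap estimate [1]: if $\xi$ is uniform on the unit sphere of $\mathbb R^D$, then for every fixed $u$ and $\zeta>0$,

$$\mathbb P\big(|\langle\xi,u\rangle|>\zeta\|u\|\big)\le2e^{-D\zeta^2/2}.\tag{2.3}$$

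For a family of vectors $c=(c_v)$ we write $\|c\|^2=\sum_v\|c_v\|^2$.

## 3. Dimension collapse under the normalized condition

We first show that a large round complexity is always witnessed by a chain. We then fix one chain and build from it hard functions of arbitrarily large condition number.

### 3.1. From methods to chains

**Lemma 3.1.** *Let $K\ge2$, let $F\in\mathcal F_K(\mathbb R^p)$ satisfy $\min F=0<F(0)$, and let $\{0\}=W_0\subseteq\dots\subseteq W_M$ be subspaces. Suppose that they satisfy Definition 2.2(iii), with $M$ in place of $m$, and that $F\ge K^{-2}F(0)$ on $W_M$. Then there is a $(K,\nu_1)$-chain of length $m=\lfloor M/\lceil4\log_2K\rceil\rfloor$, provided $m\ge1$.*

*Proof.* The numbers $\Delta_j=\min_{W_j}F$ and $\delta_j=\operatorname{dist}(t^*,W_j)$ are nonincreasing. By (2.1),

$$\delta_M^2\ge2\Delta_M/K\ge K^{-3}\delta_0^2,$$

so $\Delta_M\delta_M\ge K^{-4}\Delta_0\delta_0$. Hence some $i\le M-m$ satisfies $\Delta_{i+m}\delta_{i+m}\ge\frac12\Delta_i\delta_i$. It follows that $\Delta_{i+m}\ge\Delta_i/2$ and $\delta_{i+m}\ge\delta_i/2$.

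Let $y_0$ minimize $F$ on $W_i$, and put $\tau=\sqrt{2\Delta_i}$. The function $y\mapsto\tau^{-2}F(y_0+\tau y)$, with $V_0=\{0\}$ and $V_j=W_{i+j}$ for $1\le j\le m$, is the required chain. Indeed, translation by $y_0$ preserves each $W_{i+j}$, and replacing $W_i$ by $\{0\}$ only increases the right side of (2.2). ∎

**Lemma 3.2.** *Let $0<\nu_0<\nu_1<1$ and $0<\gamma'<\alpha(\nu_0)$. Then $(K,\nu_1)$-chains of length at least $K^{\gamma'}$ exist for arbitrarily large $K$.*

*Proof.* Fix $\gamma''\in(\gamma',\alpha(\nu_0))$ and take a large $K$ with $M:=R(K,\nu_0)-2\ge K^{\gamma''}$. Put

$$c_0=\frac12\Big(\frac{1-\nu_0}{1+\nu_0}\Big)^2,\qquad \eta=\frac{(\nu_1-\nu_0)c_0}{4K}.$$

Consider the following method, with $x_0=0$ and $W_0=\{0\}$. In the first round it queries $0$ and sets $\rho=\|g(0)\|/(1-\nu_0)$. If $\rho=0$, it outputs $0$. Let $W_j$ be the span of the answers from the first $j$ rounds. In round $j+1$, for $1\le j\le M$, it queries an $\eta\rho$-net of the ball of radius $3\rho$ in $W_j$. It outputs a queried point with the shortest answer.

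The width of this method is bounded independently of the dimension, and it uses fewer than $R(K,\nu_0)$ rounds. So it fails for some $F\in\mathcal F_K(\mathbb R^p)$ and some $\nu_0$-oracle. Normalize $\min F=0$. We have

$$\frac{1-\nu_0}{1+\nu_0}\rho\le\|\nabla F(0)\|\le\rho.$$

By the choice of the output, failure implies $\|\nabla F\|\ge c_0\rho$ at every queried point. Therefore $\|\nabla F\|\ge c_0\rho/2$ on the ball of radius $3\rho$ in $W_M$. By (2.1), every point of $\{F\le2F(0)\}$ has norm at most $3\rho$. Consequently, for large $K$,

$$\min_{W_M}F\ge\frac{c_0^2\rho^2}{8K}\ge\frac{c_0^2}{4K}F(0)\ge K^{-2}F(0).$$

Now let $y\in W_M$ with $F(y)\le2F(0)$, and let $j<M$. Some point $y'$ queried in round $j+1$ has $\|y-y'\|\le\operatorname{dist}(y,W_j)+\eta\rho$. Since $g(y')\in W_{j+1}$,

$$\operatorname{dist}(\nabla F(y),W_{j+1})\le\nu_0\|\nabla F(y)\|+2K\|y-y'\|\le\nu_1\|\nabla F(y)\|+2K\operatorname{dist}(y,W_j).$$

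Lemma 3.1 completes the proof. ∎

### 3.2. A homogeneous form of a chain

From here through Sect. 3.4, fix $0<\nu_1<\nu<1$ and a $(K,\nu_1)$-chain of length $m\ge3$. Put $\nu_2=(\nu_1+\nu)/2$ and $V_{m+1}=\mathbb R^p$.

Let $P_j$ be the orthogonal projector onto $V_j$, and let $\Pi_j=P_j-P_{j-1}$. We choose orthonormal coordinates in which every $\Pi_j$ is a coordinate projector, possibly zero. Define

$$Tt=(P_m-P_1)\Big(t-\frac{\langle t,\Pi_{m+1}t^*\rangle}{\|\Pi_{m+1}t^*\|^2}\,t^*\Big).$$

Definition 2.2(i)–(ii) and (2.1) give

$$0<\|t^*\|\le1,\qquad Tt^*=0,\qquad \|T\|\le3,\qquad T=P_m-P_1\ \text{ on }V_m.\tag{3.1}$$

The next lemma produces a copy of the chain whose size is set by a second variable $y$, with joint convexity.

**Lemma 3.3.** *There are a constant $C_1$ and a convex function $\psi:\mathbb R^p\times\mathbb R^p\to[0,\infty)$, positively homogeneous of degree two and with Lipschitz gradient, such that $c=\nabla_t\psi(t,y)$ has the following properties.*

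(i) *For all $(t,y)$, we have $\|\nabla_y\psi(t,y)\|\le\|c\|$, $\|Tt\|\le C_1\|c\|$ and $\langle c,t\rangle\ge-\frac12\|y\|^2$.*

(ii) *If $t\in V_m$, then $\|y\|\le20\|c\|$.*

(iii) *If $t\in V_m$ and $0\le j<m$, then $\operatorname{dist}(c,V_{j+1})\le\nu_2\|c\|+4K\operatorname{dist}(t,V_j)$.*

*Proof.* For $a\ge0$ and $(t,a)\ne0$, consider $h(b)=bF(t/b)-b+a$ on $b>0$. With $z=t/b$, convexity of $F$ gives

$$-h'(b)=\Lambda(z):=1+\langle\nabla F(z),z\rangle-F(z)\ge1-F(0)=\tfrac12.$$

Also $h(a)\ge0$ if $a>0$, and $h(0+)=\infty$ if $a=0$. So $h$ has a unique positive zero $b=b(t,a)$, and $b\ge a$. Set $b(0,0)=0$.

The perspective $bF(t/b)$ is jointly convex [2], and the inequality $h\le0$ describes the epigraph of $b(\cdot,\cdot)$ apart from the origin. Hence $\Gamma(t,a)=b(t,a)-a$ is convex, nonnegative and positively homogeneous. At the zero of $h$, the implicit function theorem gives

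$$F(z)=\frac{\Gamma}{b}\le1,\qquad \hat c:=\nabla_t\big(\tfrac12\Gamma^2\big)=\frac{bF(z)}{\Lambda(z)}\nabla F(z).\tag{3.2}$$

On the half-space $a\ge0$, the map $\hat c$ is homogeneous of degree one and locally Lipschitz away from the origin. It is therefore globally Lipschitz.

For a small $\delta\in(0,1)$, define

$$\psi(t,y)=\min_{a\ge0}\Big\{\tfrac12\Gamma(t,a)^2+\tfrac\delta2\|t-at^*\|^2+\tfrac12(\|y\|-a)_+^2\Big\}.$$

The minimum is attained. The expression in braces is jointly convex and homogeneous of degree two, so the same is true of $\psi$. For fixed $a$, its gradient in $(t,y)$ is $L$-Lipschitz with $L$ independent of $a$. Thus $\psi-\frac L2\|\cdot\|^2$ is concave, and $\nabla\psi$ is Lipschitz. At a minimizing $a$,

$$c=\hat c+\delta(t-at^*),\qquad \|\nabla_y\psi\|=(\|y\|-a)_+.$$

To prove (i), note that $\psi$ vanishes on the cone $Z=\{(at^*,y):\|y\|\le a\}$. By convexity, $\nabla\psi$ has nonpositive inner product with every vector of $Z$. Taking the vectors $(t^*,e)$ with $\|e\|=1$ gives

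$$\|\nabla_y\psi\|\le-\langle c,t^*\rangle\le\|c\|.$$

Next, $\frac\delta2\operatorname{dist}(\cdot,Z)^2\le\psi\le\|\nabla\psi\|\operatorname{dist}(\cdot,Z)$. Hence $\|Tt\|\le3\operatorname{dist}((t,y),Z)\le12\|c\|/\delta$. Finally, $\langle c,t\rangle\ge\psi(t,y)-\psi(0,y)\ge-\frac12\|y\|^2$.

Now let $t\in V_m$. If $(t,a)=0$, then $c=0$, and $y=0$ by (i), so (ii) and (iii) hold. Otherwise $z\in V_m$ and $\frac14\le F(z)\le1$. By (2.1),

$$\|z\|\le1+\sqrt2,\qquad \|\nabla F(z)\|\ge1/\sqrt2,\qquad \Lambda(z)\le4\|\nabla F(z)\|.$$

Thus $\|\hat c\|\ge b/16$ and $\|c-\hat c\|\le4\delta b\le64\delta\|\hat c\|$. For small $\delta$ we get $\|y\|\le a+\|c\|\le b+\|c\|\le20\|c\|$, which is (ii).

Multiplying (2.2) at $z$ by $bF(z)/\Lambda(z)\le2b$ gives

$$\operatorname{dist}(\hat c,V_{j+1})\le\nu_1\|\hat c\|+4K\operatorname{dist}(t,V_j).$$

So (iii) holds once $\nu_1+64\delta\le\nu_2(1-64\delta)$. ∎

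### 3.3. The hard function

We place copies of $\psi$ on a tree. The $j$-th child of a copy guards its step from $V_j$ to $V_{j+1}$. While the child is unsolved, its gradient is large enough for the oracle to suppress the next directions of the parent. Each level multiplies the number of rounds by $m-1$ and the condition number by $O(K)$.

Set

$$\beta=\frac5{\nu-\nu_2},\qquad\lambda=80\beta K,\qquad\sigma=3\beta\lambda=240\beta^2K,\qquad\epsilon=\frac1{\beta(441+\lambda^2C_1^2)}.\tag{3.3}$$

Let $J$ and $D$ be positive integers, and let $\theta\in(0,\frac12)$. Below, $C$ denotes constants that may depend on the chain, on $\psi$ and on (3.3), but **not on $\theta$, $J$ or $D$**. The number $\theta$ is taken sufficiently small in terms of these constants.

Choose $\theta'\in(0,\theta)$ and a smooth function $\phi:\mathbb R\to[0,1]$ such that

$$\phi=0\text{ on }(-\infty,\log\theta'],\qquad \phi=1\text{ on }[\log\theta,\infty),\qquad |\phi'|,|\phi''|\le\theta.$$

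Put $S=\lceil6(m+1)^2/\theta'^2\rceil$ and $\zeta=\theta/(p(m+1)^2S)$.

The *nodes* are the words $v$ of length $|v|\le J$ in the letters $2,\dots,m$. We call $|v|$ the level of $v$. The root is the empty word $\varnothing$, and the children of $v$ are the nodes $vj$. Each node has a matrix $U_v\in\mathbb R^{D\times p}$ with unit columns. The family $(U_v)$ is *incoherent* if any two distinct columns on the same level have inner product at most $\zeta$ in absolute value. Lemmas 3.4–3.6 assume incoherence.

For $x=(x^{(0)},\dots,x^{(J)})\in(\mathbb R^D)^{J+1}$, put

$$u_i=\sigma^ix^{(i)},\qquad \mathbf u_i=(2^{-i},u_{i-1},u_i,u_{i+1}),\qquad\varrho_i=\|\mathbf u_i\|,\qquad t_v=U_v^\top u_{|v|}.$$

Blocks with indices outside $[0,J]$ are zero. Note that $\|\varrho\|\le2(1+\|u\|)$.

Let $z_v$ be the concatenation of the vectors $t_w$, where $w$ runs over $v$, its parent and its children. There are at most $m+1$ of them. Define weights and sources by

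$$\chi_v=\phi\Big(\log\frac{\|z_v\|}{\varrho_{|v|}}\Big)\quad(v\ne\varnothing),\qquad y_{vj}=\lambda\chi_v\Pi_jTt_v,\tag{3.4}$$

with $\phi(-\infty)=0$. At the root, $\chi_\varnothing=1$ and $y_\varnothing$ is a fixed unit vector. The hard function is

$$f(x)=\sum_v\sigma^{-|v|}\chi_v\,\psi(t_v,y_v)+\frac\epsilon2\sum_{i=0}^J\sigma^{-i}\|u_i\|^2.\tag{3.5}$$

A node is *active* at $x$ if it is the root or if $\|z_v\|\ge\theta'\varrho_{|v|}$. The weight of an inactive node vanishes near $x$.

**Lemma 3.4.** *For every set $A$ of at most $(m+1)^2S$ nodes on one level, and all $b_v\in\mathbb R^p$ and $h\in\mathbb R^D$,*

$$(1-\theta)\|b\|^2\le\Big\|\sum_{v\in A}U_vb_v\Big\|^2\le(1+\theta)\|b\|^2,\qquad\sum_{v\in A}\|U_v^\top h\|^2\le2\|h\|^2.\tag{3.6}$$

*At every $x$, each level has at most $S$ active nodes.*

*Proof.* The Gram matrix of the columns belonging to $A$ differs from the identity by at most $p|A|\zeta\le\theta$ in operator norm. This gives (3.6).

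Call $w$ *heavy* if $(m+1)\|t_w\|^2>\theta'^2\|u_{|w|}\|^2$. By (3.6), a level cannot contain $\lceil2(m+1)/\theta'^2\rceil$ heavy nodes. Every active node other than the root is equal or adjacent to a heavy node. Three levels can supply that heavy node, and each heavy node is equal or adjacent to at most $m+1$ nodes. The bound $S$ follows. ∎

The weights vary slowly enough to preserve convexity. Put $c_v=\chi_v\nabla_t\psi(t_v,y_v)$.

**Lemma 3.5.** *For small $\theta$, the function $f$ is $\epsilon/2$-strongly convex with $C\sigma^J$-Lipschitz gradient, and $\|\nabla f(0)\|\le C$. Moreover,*

$$\nabla_{x^{(i)}}f=\sum_{|v|=i}U_v(c_v+r_v)+\epsilon u_i+e_i,\tag{3.7}$$

*where $r_v=0$ at inactive nodes, $\|r\|\le\|c\|/\beta$ and $\|e\|\le C\theta(1+\|u\|)$.*

*Proof.* Differentiate (3.5) with all weights held fixed. This gives (3.7) without $e_i$, where

$$r_v=\frac\lambda\sigma\chi_vT^\top\sum_j\chi_{vj}\Pi_j\nabla_y\psi(t_{vj},y_{vj}).$$

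The projectors $\Pi_j$ have orthogonal ranges. So Lemma 3.3(i), (3.1) and (3.3) give $\|r_v\|^2\le\beta^{-2}\sum_j\|c_{vj}\|^2$, as required.

We now account for the weights. Restrict $f$ to a line with direction $h=(h^{(i)})$, and denote derivatives along it by dots. For an active node $w=vj$, put

$$\omega_w=(t_w,y_w),\qquad s_w=\|(t_v,t_w)\|,\qquad\ell_w=\sum_{v'\in\{v,w\}}\Big(\|\dot z_{v'}\|+s_w\frac{\|\dot{\mathbf u}_{|v'|}\|}{\varrho_{|v'|}}\Big).$$

If $z$ is affine and nonzero, the first two derivatives of $\log\|z\|$ are bounded in absolute value by $\|\dot z\|/\|z\|$ and its square. Both $z_v$ and $z_w$ contain $(t_v,t_w)$, so $s_w\le\|z_v\|$ and $s_w\le\|z_w\|$. Hence

$$s_w|\dot\chi_{v'}|\le\theta\ell_w,\qquad s_w^2|\ddot\chi_{v'}|\le2\theta\ell_w^2\qquad(v'\in\{v,w\}).\tag{3.8}$$

By (3.4) and the homogeneity of $\psi$,

$$\psi(\omega_w)\le Cs_w^2,\quad\|\nabla\psi(\omega_w)\|\le Cs_w,\quad\|\dot\omega_w\|\le C\ell_w,\quad s_w\|\ddot\omega_w\|\le C\theta\ell_w^2.\tag{3.9}$$

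Let $f_w=\chi_w\psi(\omega_w)$. The terms of $\dot f_w$ that contain a derivative of a weight are bounded by $C\theta s_w\ell_w$. The function $\dot f_w$ is locally Lipschitz, and almost everywhere

$$\ddot f_w=\ddot\chi_w\psi+2\dot\chi_w\langle\nabla\psi,\dot\omega_w\rangle+\chi_w\langle\nabla\psi,\ddot\omega_w\rangle+\chi_w\big\langle(\nabla\psi(\omega_w))^{\cdot},\dot\omega_w\big\rangle.$$

The last term lies in $[0,C\ell_w^2]$, because $\nabla\psi$ is monotone and Lipschitz. By (3.8)–(3.9), the other terms are bounded in absolute value by $C\theta\ell_w^2$. Thus

$$-C\theta\ell_w^2\le\ddot f_w\le C\ell_w^2.\tag{3.10}$$

Next we sum over the active nodes $w$ of level $k\ge1$. Only nodes within distance two of them occur in $s_w$ and $\ell_w$. There are at most $(m+1)^2S$ such nodes on each level, and each occurs a bounded number of times. So (3.6) gives

$$\sum_ws_w^2\le C\min(\varrho_{k-1},\varrho_k)^2,\qquad\sum_w\ell_w^2\le C\sigma^{2k}\bar h_k^2,\qquad\bar h_k^2:=\sum_{i=k-2}^{k+1}\|h^{(i)}\|^2.$$

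The omitted part $e$ of the gradient therefore satisfies

$$|\langle e,h\rangle|\le C\theta\sum_k\varrho_k\bar h_k\le C\theta(1+\|u\|)\|h\|.$$

The root term is convex, with second derivative at most $C\|h^{(0)}\|^2$. Summing (3.10) and adding the quadratic term of (3.5), we obtain almost everywhere on the line

$$(\epsilon-C\theta)\sum_i\sigma^i\|h^{(i)}\|^2\le\ddot f\le C\sum_i\sigma^i\|h^{(i)}\|^2.$$

This proves the convexity and smoothness claims. At $x=0$ only the root is active, so $\|\nabla f(0)\|\le C$. ∎

### 3.4. The oracle

For $1\le j\le m+1$, the *group* $(v,j)$ consists of the columns of $U_v$ selected by $\Pi_j$. Order the groups recursively by

$$\mathcal L(v)=(v,1),\ (v,2),\ \mathcal L(v2),\ (v,3),\ \mathcal L(v3),\ \dots,\ (v,m),\ \mathcal L(vm),\ (v,m+1).$$

The inner lists are omitted when $v$ is a leaf. Number the groups $1,\dots,N$ as they appear in $\mathcal L(\varnothing)$. Then $(m-1)^J<N\le(m+1)m^J$.

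We say that $x$ *sees* a group of level $i$ if one of its columns $\xi$ satisfies $|\langle\xi,u_i\rangle|>\zeta\|u_i\|$.

Fix $1\le n\le N$. Let $j_v$ be the number of groups of $v$ with index less than $n$, and let $j_v^+$ be the number with index at most $n$. Put $\tilde t_v=P_{j_v}t_v$. Compute $\tilde z_v,\tilde\chi_v,\tilde y_v,\tilde c_v$ by the formulas of Sect. 3.3, with $\tilde t$ in place of $t$ and the same numbers $\varrho_i$. Define

$$g^{[n]}(x)=\Big(\sum_{|v|=i}U_vP_{j_v^+}\tilde c_v+\epsilon u_i\Big)_{i=0}^J.\tag{3.11}$$

This vector depends only on $x$ and the first $n$ groups.

**Lemma 3.6.** *Let $\theta$ be small. If $x$ sees no group of index at least $n$, then*

$$\|g^{[n]}(x)-\nabla f(x)\|\le\nu\|\nabla f(x)\|,\qquad\|\nabla f(x)\|\ge1/42.$$

*Proof.* **Step 1: truncation has a small effect.** Since $\|\tilde z_v\|\le\|z_v\|$, the family $\tilde c$ is supported on the active nodes.

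The estimates (3.8)–(3.9) hold along any segment of families $t$ with the vectors $\mathbf u_i$ held fixed. They show that $c_w$ is a $C$-Lipschitz function of the vectors $t_{v'}$ with $v'$ within distance two of $w$. For the root this is immediate. By hypothesis, $\|t_v-\tilde t_v\|\le\sqrt p\,\zeta\|u_{|v|}\|$. Summing over the active nodes gives

$$\|c-\tilde c\|\le C\sqrt{pS}\,\zeta\|u\|\le C\theta\|u\|.\tag{3.12}$$

Put $H=(\|c\|^2+\epsilon^2\|u\|^2)^{1/2}$. The group $(\varnothing,m+1)$ has index $N\ge n$, so $\tilde t_\varnothing\in V_m$. Lemma 3.3(ii) gives $\|\tilde c\|\ge1/20$. Hence, for small $\theta$,

$$\|\tilde c\|\le(1+C\theta)H,\qquad H\ge1/21,\qquad1+\|u\|\le CH.\tag{3.13}$$

**Step 2: the gradient is large.** Let $b_i=\sum_{|v|=i}U_vc_v$. By Lemma 3.3(i),

$$\sum_j\|y_{vj}\|^2\le\lambda^2\chi_v^2\|Tt_v\|^2\le\lambda^2C_1^2\|c_v\|^2.$$

The same lemma, (3.13) and the choice of $\epsilon$ then give

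$$2\epsilon\langle b,u\rangle=2\epsilon\sum_v\langle c_v,t_v\rangle\ge-\epsilon\sum_v\|y_v\|^2\ge-\epsilon(1+\lambda^2C_1^2\|c\|^2)\ge-H^2/\beta.$$

By (3.6), it follows that $\|b+\epsilon u\|^2\ge(1-\theta-1/\beta)H^2$. Now (3.7) yields

$$\|\nabla f(x)\|\ge(1-2/\beta-C\theta)H.\tag{3.14}$$

As $\beta\ge5$, this is at least $H/2\ge1/42$.

**Step 3: the suppressed part is small.** We bound $d_v=\operatorname{dist}(\tilde c_v,V_{j_v^+})$ in four cases.

(a) If $j_v^+=m+1$, then $d_v=0$.

(b) If $j_v^+=j_v+1\le m$, then $d_v\le\nu_2\|\tilde c_v\|$ by Lemma 3.3(iii).

(c) If $j_v^+=0$, then $v$ is not the root; write $v=v'j$. The group $(v',j)$ immediately precedes $(v,1)$, so its index is at least $n$. Thus $\tilde t_{v'}\in V_{j-1}$, and $\tilde y_v=0$ by (3.1). Since also $\tilde t_v=0$, we get $\tilde c_v=0$ and $d_v=0$.

(d) Otherwise $j_v^+=j_v=j$ with $1\le j\le m$, and group $n$ lies strictly between $(v,j)$ and $(v,j+1)$. Hence $j\ge2$, the node $v$ is not a leaf, and group $n$ belongs to $\mathcal L(vj)$. This happens for at most one $v$ on each level. Lemma 3.3(iii) and (3.1) give

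$$d_v\le\nu_2\|\tilde c_v\|+4K\tilde\chi_v\|\Pi_j\tilde t_v\|=\nu_2\|\tilde c_v\|+\frac{\|\tilde y_{vj}\|}{20\beta}.$$

The last group of $vj$ has index at least $n$, so $\tilde t_{vj}\in V_m$. If $\tilde\chi_{vj}=1$, Lemma 3.3(ii) bounds the last term by $\|\tilde c_{vj}\|/\beta$. If $\tilde\chi_{vj}<1$, then $\|\tilde t_v\|\le\|\tilde z_{vj}\|<\theta\varrho_{|v|+1}$, and that term is at most $4K\theta\varrho_{|v|+1}$.

Together with (3.13), the four cases give

$$\Big(\sum_vd_v^2\Big)^{1/2}\le(\nu_2+1/\beta+C\theta)H.$$

Subtract (3.7) from (3.11), and use (3.6) and (3.12). We obtain

$$\|g^{[n]}(x)-\nabla f(x)\|\le(\nu_2+2/\beta+C\theta)H.$$

Since $\nu_2+2/\beta=\nu-3/\beta<\nu(1-2/\beta)$, comparison with (3.14) finishes the proof. ∎

### 3.5. The transfer principle

**Proposition 3.7.** *Let $0<\nu_1<\nu<1$ and $0<\gamma<\gamma'$. Suppose that $(K,\nu_1)$-chains of length at least $K^{\gamma'}$ exist for arbitrarily large $K$. Then there is a constant $C$ with the following property.*

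*Let $\kappa\ge C$, $Q\ge1$ and $d\ge C\log\kappa\,\log(Q\kappa)$. For every randomized method of width $Q$ with at most $\kappa^\gamma$ rounds, there are $f\in\mathcal F_\kappa(\mathbb R^d)$ and a $\nu$-oracle such that $\|\nabla f(0)\|\le C$ and, with probability at least $0.99$, $\|\nabla f(\hat x)\|\ge1/C$.*

*In particular, $\liminf_{\kappa\to\infty}\log R(\kappa,\nu)/\log\kappa\ge\gamma$.*

*Proof.* The ratio $\sigma/K$ in (3.3) depends only on $\nu_1$ and $\nu$. So we can fix one chain with $m\ge3$ and $m-1>\sigma^\gamma$. Fix $\theta$ as in Lemmas 3.5–3.6. From now on constants may depend on $\theta$, and $\zeta$ is a constant.

Let $J$ be the largest integer for which the bound of Lemma 3.5 puts $2f/\epsilon$ in $\mathcal F_\kappa$. Then $J=O(\log\kappa)$ and $\sigma^J\ge\kappa/C$. For large $\kappa$, it follows that $N>(m-1)^J\ge\kappa^\gamma+1$.

For an incoherent family, let $n(x)$ be one plus the largest index of a group seen by $x$, with $n(x)=1$ if no group is seen. Define

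$$g(x)=\begin{cases}g^{[n(x)]}(x),&n(x)\le N,\\ \nabla f(x),&n(x)=N+1.\end{cases}$$

By Lemma 3.6, this is a $\nu$-oracle. We multiply $f$ and all answers by $2/\epsilon$, without changing notation.

Draw all columns independently and uniformly from the unit sphere of $\mathbb R^D$. Fix the random seed of the method, and regard its output as a query in one further round. Consider a simulated run in which round $k$ is answered as above, except that only groups of index less than $k$ are tested when $n(x)$ is computed. The answers in round $k$ then depend only on the first $k$ groups. So the queries in round $k$ are independent of all groups of index at least $k$.

Let $\mathcal E$ be the event that the family is incoherent and that, for every $k$, no simulated query of round $k$ sees a group of index at least $k$. There are at most $pN$ columns and $NQ$ queries. By (2.3),

$$\mathbb P(\mathcal E^c)\le2(p^2N^2+pN^2Q)e^{-D\zeta^2/2}\le0.01$$

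for some $D=O(\log(Q\kappa))$. On $\mathcal E$, the simulated run is the true run, and Lemma 3.6 applies to its output. Averaging over seeds and columns gives one incoherent family for which $\mathcal E$ has probability at least $0.99$ over the seed.

The dimension used is $(J+1)D=O(\log\kappa\,\log(Q\kappa))$. For larger $d$, add $\frac12\|x'\|^2$ in the extra variables $x'$ and report its gradient exactly.

For the last assertion, restart a method attaining $R(\kappa,\nu)$ a total of $\lceil\log_2(2C^2)\rceil$ times. This reduces the gradient norm from at most $C$ to less than $1/C$, in every dimension and with a fixed width. Taking $d$ large gives $\lceil\log_2(2C^2)\rceil R(\kappa,\nu)>\kappa^\gamma$. ∎

We can now prove the main result.

**Theorem 3.8 (dimension collapse).** *Let $0<\nu<1$ and $0<\gamma<\alpha(\nu-)$. There is a constant $C=C(\nu,\gamma)$ with the following property. Let*

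$$\kappa\ge C,\qquad Q\ge1,\qquad d\ge C\log\kappa\,\log(Q\kappa).$$

*Let $B$ be either $\mathbb R^d$, with any starting point $x_0$, or a geodesic ball about a point $x_0$ of a $d$-dimensional Riemannian manifold $\mathcal M$, with radius sufficiently small in terms of $\mathcal M,x_0,\kappa,\nu,\gamma$.*

*Then, for every randomized method of width $Q$ with at most $\kappa^\gamma$ rounds, there are $f\in\mathcal F_\kappa(B)$ and a $\nu$-oracle such that, with probability at least $0.99$,*

$$\|\operatorname{grad}f(\hat x)\|>C^{-1}\|\operatorname{grad}f(x_0)\|.$$

*Proof.* Choose $0<\nu_0<\nu_1<\nu'<\nu$ and $\gamma<\gamma_1<\gamma'<\alpha(\nu_0)$. By Lemma 3.2, Proposition 3.7 applies with error $\nu'$, exponent $\gamma_1$ and condition number $\kappa/4$. Since $(\kappa/4)^{\gamma_1}\ge\kappa^\gamma$ for large $\kappa$, this proves the Euclidean case.

For a ball $B$ of radius $r$, use normal coordinates at $x_0$. The minimizers of the Euclidean hard functions $F$ have norm at most $C$, by (2.1). Replacing $F$ by $\tau^2F(\cdot/\tau)$ with $\tau=r/(2C)$, and rescaling the oracle accordingly, puts all of them in $B$. Then the Euclidean gradient satisfies $\|\nabla F\|\le\kappa r/2$ on $B$.

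For small $r$, every unit-speed geodesic $\xi$ in $B$ satisfies $\frac34\le\|\dot\xi\|^2\le\frac32$ and $\|\ddot\xi\|\le1$ in these coordinates. So $f=2F$ satisfies, almost everywhere,

$$\tfrac32-\kappa r\le(f\circ\xi)''\le\tfrac34\kappa+\kappa r.$$

Hence $f\in\mathcal F_\kappa(B)$ once $r\le1/(2\kappa)$.

Regard twice the Euclidean answer as a covector, and convert it to a tangent vector by the metric. The ratio of the Riemannian and Euclidean dual norms tends to $1$ uniformly as $r\to0$. For small $r$ we therefore obtain a $\nu$-oracle, and ratios of gradient norms change by a factor of at most $2$. These conversions do not depend on $F$, so a method on $B$ induces a Euclidean method. The Euclidean bound completes the proof. ∎

**Corollary 3.9.** *For every $\nu\in(0,1)$, the conclusion of Theorem 3.8 is false for each $\gamma>\alpha(\nu)$. For all but countably many $\nu$, the threshold $\alpha(\nu-)$ is therefore exact, and*

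$$R(\kappa,\nu)=\kappa^{\alpha(\nu)+o(1)}\qquad(\kappa\to\infty).$$

*Proof.* Let $\gamma>\alpha(\nu)$ and $C>1$. Restarting an optimal dimension-free method $\lceil\log_2C\rceil$ times divides the gradient norm by at least $C$. For large $\kappa$ this takes at most $\kappa^\gamma$ rounds, in every $\mathbb R^d$, with a width independent of $d$. This proves the first claim.

Lemma 3.2 and Proposition 3.7 give $\liminf\log R(\kappa,\nu)/\log\kappa\ge\alpha(\nu-)$. The other claims follow wherever $\alpha(\nu-)=\alpha(\nu)$. ∎

## 4. Applications

### 4.1. An explicit exponent

Any family of chains can be inserted in Proposition 3.7. We use quadratics whose oracle has its spectrum in a sector. This is an instance of the potential-theoretic approach to Krylov methods [6], and potential theory was applied to relative gradient errors in [14]. We claim no novelty for such examples in high dimension, and include the short proof to keep the paper self-contained.

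**Proposition 4.1.** *For every $\nu\in(0,1)$,*

$$\alpha(\nu-)\ge\frac{\pi}{\pi+2\arccos\nu}>\frac12.$$

*Proof.* Fix $\nu_1\in(0,\nu)$, and put $\vartheta=\arcsin\nu_1$ and $q=2-2\vartheta/\pi$. For a large integer $M$, let

$$\rho=1-1/M,\qquad K=5M^q,\qquad\varphi(z)=1-\rho M^q\frac{(1-z)^q}{z}.$$

Then $\varphi(\rho)=0$. For $z=e^{i\omega}$ with $0<\omega<2\pi$, the argument of $-(1-z)^q/z$ is $(\omega-\pi)(q/2-1)\in[-\vartheta,\vartheta]$. So on the unit circle,

$$|\arg\varphi|\le\vartheta,\qquad1\le|\varphi|\le K.$$

Let $\Phi$ be a complex polynomial of degree at most $M$ with $\Phi(0)=1$. The function $z^M\Phi(\varphi(z))$ is holomorphic in the unit disc and continuous on its closure. Its value at $\rho$ is $\rho^M\ge1/4$. For the Poisson probability measure $\mu$ at $\rho$, this gives

$$\int|\Phi(\varphi)|^2\,d\mu\ge1/16.\tag{4.1}$$

By Carathéodory's theorem, some finitely supported probability measure $\sum_{k=1}^nw_k\delta_{z_k}$ on the circle gives the same integrals as $\mu$ to all $\varphi^i\bar\varphi^j$ with $0\le i,j\le M$. It also satisfies (4.1).

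On $\mathbb C^n=\mathbb R^{2n}$, put

$$t^*=(\sqrt{w_k})_k,\qquad G=\operatorname{diag}(\varphi(z_k)),\qquad F(y)=\tfrac12\sum_k|\varphi(z_k)|\,|y_k-t^*_k|^2.$$

Then $F\in\mathcal F_K(\mathbb R^{2n})$. Let $W_j$ be the complex span of $Gt^*,\dots,G^jt^*$. By (4.1), $F\ge1/32\ge K^{-2}F(0)$ on $W_M$.

If $y\in W_j$, then $\cos\vartheta\,G(y-t^*)\in W_{j+1}$. This vector is within $\nu_1\|\nabla F(y)\|$ of $\nabla F(y)$, because $|e^{is}\cos\vartheta-1|\le\sin\vartheta$ for $|s|\le\vartheta$. Projecting a general $y$ onto $W_j$ gives (2.2).

Lemma 3.1 now supplies $(K,\nu_1)$-chains of length $K^{1/q-o(1)}$. By Proposition 3.7, $\alpha(\nu_0)\ge1/q=\pi/(\pi+2\arccos\nu_1)$ for every $\nu_0\in(\nu_1,\nu)$. Let $\nu_1\uparrow\nu$. ∎

### 4.2. Cutting planes and inexact gradient descent

**Theorem 4.2.** *Fix $\nu\in(0,1)$ and $0<\gamma<\pi/(\pi+2\arccos\nu)$. There is a constant $C$ such that the following holds for $\kappa\ge C$, $d\ge C\log^2\kappa$ and $B$ as in Theorem 3.8. Any randomized method that divides the gradient norm by $C$ with probability at least $1/2$, for every $f\in\mathcal F_\kappa(B)$ and every $\nu$-oracle, needs more than $\kappa^\gamma$ queries in the worst case.*

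*Proof.* Combine Proposition 4.1 with Theorem 3.8 for $Q=1$. ∎

A polynomial in $d$ is $\kappa^{o(1)}$ when $d=O(\log^2\kappa)$. So, for fixed $\nu>0$, no method using only the oracle (1.2) reduces the gradient norm by a factor $\varepsilon$ in

$$\sqrt\kappa\cdot\operatorname{poly}\big(d,\log\kappa,\log(1/\varepsilon)\big)$$

queries. This includes cutting-plane and quasi-Newton methods driven by that oracle.

On the other side, IRGDr needs $\kappa^{1+o(1)}$ queries in $\mathbb R^d$, by Example 1.1. Already in dimension $O(\log^2\kappa)$, no method can lower its exponent by more than

$$\frac{2\arccos\nu}{\pi+2\arccos\nu},$$

and this tends to zero as $\nu\to1$.

## 5. Conclusion

Under a fixed relative gradient error, every polynomial lower bound for dimension-free parallel strongly convex minimization also holds in dimension $O(\log\kappa\,\log(Q\kappa))$. The price is an arbitrarily small loss in the exponent and in the error level. The lower bound covers randomized methods and holds locally on every Riemannian manifold.

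The constants are large and depend on $\nu$ and $\gamma$, and the model excludes exact function values. The methods that show exactness in Corollary 3.9 may have very large width. We have not determined $\alpha(\nu)$, the exact exponent for width one, or whether $\log^2\kappa$ can be lowered to $\log\kappa$ without loss in the exponent.

## References

[1] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, Cambridge University Press, 1997.

[2] S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020).

[4] C. Criscitiello and N. Boumal, *Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles*, COLT, 2022.

[5] D. L. Donoho and M. Elad, *Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization*, Proc. Natl. Acad. Sci. USA, 100 (2003).

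[6] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, *From potential theory to matrix iterations in six steps*, SIAM Rev., 40 (1998).

[7] O. Gannot, *A frequency-domain analysis of inexact gradient methods*, Math. Program., 194 (2022).

[8] L. Hamilton and A. Moitra, *A no-go theorem for robust acceleration in the hyperbolic plane*, NeurIPS, 2021.

[9] M. O. Karabag, C. Neary, and U. Topcu, *Smooth convex optimization using sub-zeroth-order oracles*, arXiv:2103.00667, 2021.

[10] N. Kornilov, E. Gorbunov, M. Alkousa, F. Stonyakin, P. Dvurechensky, and A. Gasnikov, *Intermediate gradient methods with relative inexactness*, arXiv:2310.00506, 2023.

[11] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity, 10 (1994).

[12] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] B. T. Polyak, *Introduction to Optimization*, Optimization Software, 1987.

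[14] A. Vasin and A. Gasnikov, *Applying potential theory to lower bounds for gradient methods with a relative error oracle*, arXiv:2611.38643, 2026.

[15] A. Vasin, V. Krivchenko, D. Kovalev, F. Stonyakin, N. Tupitsa, P. Dvurechensky, M. Alkousa, N. Kornilov, and A. Gasnikov, *On solving minimization and min-max problems by first-order methods with relative error in gradients*, arXiv:2503.06628, 2025.

[16] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, NeurIPS, 2016.

[17] J. Zhou, K. Deng, H. Wang, and Z. Peng, *Inexact Riemannian gradient descent method for nonconvex optimization*, arXiv:2409.11181, 2024.
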